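# When Do Vertices Suffice? A Sharp Depth Threshold for Discrete $\ell_\infty$ Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many black-box attacks search only the vertices of the $\ell_\infty$ ball. The usual justification is a linear approximation of the network, which can fail in high dimension even at small radii. We determine how much the vertex restriction can lose for ReLU-type networks with arbitrary weights and widths. We assume that shifting one pixel by at most the attack radius $\epsilon$ changes the input distribution by at most $\tau\le 1/e$ in total variation, on average over the $d$ pixels. We measure the expected gap between the best perturbation and the best vertex in units of $\epsilon\sqrt d$ times the product of the layer norms. At depth $D$, the worst-case gap is $\exp(-\Theta(\lambda^2/(D+\lambda)))$ up to constant factors, where $\lambda=\ln(1/\tau)$. As $\tau\to0$, it therefore vanishes, uniformly in dimension and width, exactly when $D=o(\log^2(1/\tau))$. The upper bound is attained by a rounding procedure that makes no queries.

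## 1. Introduction

An $\ell_\infty$ attack on a classifier maximizes a loss over a cube centered at the input. In the black-box setting every evaluation of the loss costs a query, so the choice of search space matters.

Moon et al. (2019) replaced the cube by its vertices and treated the attack as a combinatorial problem. The same restriction underlies SignHunter (Al-Dujaili & O'Reilly, 2019), Square Attack (Andriushchenko et al., 2020) and RayS (Chen & Gu, 2020). Moon et al. support it with a linear program and with the observation that PGD saturates most pixels. Their approximation theorem compares local search with the best *vertex*. It leaves open how the best vertex compares with the best *attack*, and hence what the absence of adversarial vertices says about robustness.

We answer this question for networks with arbitrary weights. Let $\Lambda$ be the product of the layer norms. A perturbation of radius $\epsilon$ moves the output by at most $\Lambda\epsilon\sqrt d$. At a worst-case input, the vertex restriction can lose a constant fraction of this amount, even with one hidden layer.

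Random inputs behave differently. Suppose that a one-pixel shift of size at most $\epsilon$ can be detected with advantage at most $\tau\le1/e$, on average over pixels. No independence between pixels is required. Let $\operatorname{Gap}(D,\tau)$ be the largest expected gap, in units of $\Lambda\epsilon\sqrt d$, over such distributions and over scalar ReLU-type networks of depth at most $D$. For integers $D\ge1$ we prove

$$
\frac1{12}\exp\Big(-\frac{610\,\lambda^2}{D+\lambda}\Big)\;\le\;\operatorname{Gap}(D,\tau)\;\le\;C_0\exp\Big(-\frac{c_0\,\lambda^2}{D+\lambda}\Big),\qquad \lambda=\ln\frac1\tau, \tag{1}
$$

where $C_0,c_0>0$ are absolute constants. The upper bound extends to multiclass losses. For example, consider any data with added Gaussian pixel noise of standard deviation $\sigma$, attacked at radius $\epsilon=\sigma d^{-a}$ for a fixed $a>0$. Then the normalized gap vanishes for all such networks of depth $o(\log^2d)$.

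The proof rests on a bound for how quickly a network can create oscillation. That bound also gives a tight tradeoff between depth and norm for approximating a triangle wave, at any width.

## 2. Related works

**Vertex attacks and linearization** A convex function attains its maximum over a cube at a vertex. FGSM (Goodfellow et al., 2015) applies this fact to the linearized loss. Bubeck et al. (2021) and Bartlett et al. (2021) justify a gradient step for networks with random weights. Trained networks can instead resist a gradient-sign step while failing at interior points (Kim et al., 2021). For arbitrary weights, the basic estimate is the Lipschitz bound by a product of norms (Szegedy et al., 2014). We know of no earlier result that makes the vertex gap a vanishing fraction of this bound, uniformly in dimension and width.

**Depth and norm constraints** Telgarsky (2016) builds triangle waves with $M$ teeth at depth $O(\log M)$ by repeated folding. The product of norms in that construction grows polynomially in $M$, even if the wave is scaled to unit slope. Anil et al. (2019) show that a network with layer norms at most one and monotone 1-Lipschitz activations cannot have unit gradient almost everywhere unless it is linear. Corollary 3 is a quantitative result of this kind. Our construction combines Telgarsky's folding with the classical device of rotating a vector by many small projections (Aharonov & Vardi, 1980).

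**Analytic and probabilistic tools** Taking the positive part is bounded on the Sobolev spaces $H^{1+\alpha}$ for $0\le\alpha<1/2$ (Bourdaud & Meyer, 1991); see also Musina & Nazarov (2019). Our threshold needs a finer estimate, with constant $1+O(\alpha^2)$, which we prove below. We also use randomized rounding (Raghavan & Thompson, 1987), uniform dither (Schuchman, 1964) and the guided Metropolis walk (Gustafson, 1998).

## 3. Methods

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

### 3.1. Problem formulation

Fix $\epsilon>0$, and put

$$
r=\epsilon\sqrt d,\qquad \mathcal B(x)=x+[-\epsilon,\epsilon]^d,\qquad \mathcal V(x)=x+\{-\epsilon,\epsilon\}^d .
$$

Let $F:\mathbb R^d\to\mathbb R^K$ compute the logits, and let $L:\mathbb R^K\to\mathbb R$ be a loss. The cost of the vertex restriction at $x$ is

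$$
\operatorname{gap}(x)=\max_{y\in\mathcal B(x)}L(F(y))-\max_{v\in\mathcal V(x)}L(F(v)).
$$

For a scalar network, we take $L$ to be the identity unless stated otherwise.

**Definition 1.** An activation is *admissible* if $\rho(z)=\rho(0)+\int_0^z\rho'$, where $\rho':\mathbb R\to[0,1]$ and every set $\{\rho'>s\}$ is an interval. A *ReLU-type network*, or simply a *network*, is a finite composition of layers

$$
h\mapsto S_\ell h+V_\ell\,\rho_\ell(W_\ell h+b_\ell)+b_\ell',
$$

where $\rho_\ell$ applies an admissible activation to each coordinate. With $\beta_\ell=\|V_\ell\|\|W_\ell\|$, its *norm* and *depth* are

$$
\Lambda=\prod_\ell(\|S_\ell\|+\beta_\ell),\qquad D=\sum_\ell\frac{\beta_\ell}{\|S_\ell\|+\beta_\ell}.
$$

We assume $\Lambda>0$.

The identity, ReLU, leaky ReLU, softplus, tanh and clipping are admissible, and different units may use different activations. An ordinary hidden layer adds one to $D$, a residual block adds less than one, and an affine layer adds nothing. Every network is $\Lambda$-Lipschitz.

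**Definition 2.** Let $0<\tau\le1/e$ and $\lambda=\ln(1/\tau)$. A random input $X\in\mathbb R^d$ is *$(\epsilon,\tau)$-smooth* if

$$
\frac1d\sum_{i=1}^d\ \sup_{|s|\le\epsilon}\operatorname{TV}(X,X+se_i)\le\tau,
$$

where $e_i$ is the $i$-th standard basis vector and TV is the total variation distance between laws.

For instance, adding independent $N(0,\sigma^2I)$ noise to any random input makes the left side at most $\epsilon/\sigma$.

Some assumption on the input is necessary. The function $F(x)=-\|x\|_1/(2\sqrt d)$ is a ReLU network with $D=\Lambda=1$, and $\operatorname{gap}(0)=r/2$.

Smoothness of the input does not make the network nearly linear on the cube. Take $X\sim N(0,\sigma^2I)$ and $F(x)=(d^{-1/2}\sum_ix_i-r/2)_+$. Fix $\epsilon/\sigma$, however small, and let $d\to\infty$. With probability tending to one, $\nabla F(X)=0$, while $F$ varies by $(1/2-o(1))r$ on $\mathcal B(X)$. We therefore need a substitute for linearization.

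### 3.2. Oscillation along curves

For parameters $m,q\ge1$, define

$$
w(\omega)=\max\{1/q,\ \min\{1,m|\omega|\}\},\qquad \|v\|_\alpha^2=\int_{\mathbb R}w(\omega)^{2\alpha}|\hat v(\omega)|^2\,d\omega .
$$

Here $\hat v$ is the unitary Fourier transform of a scalar or vector valued $v\in L^2(\mathbb R)$. This norm counts variation on scales shorter than $m$ in full and discounts slower variation.

Given a countable family of disjoint open intervals $I$, let

$$
Pv=\sum_I\mathbf 1_I\,(v-v_I),
$$

where $v_I$ is the mean of $v$ on $I$ if $I$ is bounded, and zero otherwise. This is an orthogonal projection on $L^2$. It describes the action of a ReLU on velocities: if the intervals are the components of $\{z>0\}$, then $(z_+)'=Pz'$.

**Lemma 1.** *For every such family, all $m,q\ge1$ and all $0\le\alpha\le1/8$,*
$$\|Pv\|_\alpha\le e^{C\alpha^2}\|v\|_\alpha .$$

*Proof.* See supplementary A.1.

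**Lemma 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $F$ be a network, and let $\gamma:\mathbb R\to\mathbb R^d$ be a Lipschitz curve whose derivative has compact support. Then, for $0\le\alpha\le1/8$,*
$$\|(F\circ\gamma)'\|_\alpha\le\Lambda e^{C_1\alpha^2D}\|\gamma'\|_\alpha .$$

*Proof.* See supplementary A.2.

The quadratic dependence on $\alpha$ is responsible for the squared logarithm in the threshold.

### 3.3. Rounding to a vertex

We need stability to noise at points chosen by the attacker. For an integer $m\ge2$, define

$$
A_m(x,u)=\frac{F(x+mu)-F(x-mu)}{2m},
$$

$$
\Delta_m(x,u)=\max_{|y-x|\le2r}\big|F(y+u)-F(y)-A_m(x,u)\big| .
$$

When $\Delta_m(x,u)$ is small, adding $u$ has almost the same effect at *every* point near $x$. Lemma 2 applies to curves that depend on the network, so we can apply it to a curve that visits the worst such points. This gives the next lemma.

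**Lemma 3.** *For every network, every $x$, every $|u|\le r$, integers $m,q\ge2$ and $0\le\alpha\le1/8$,*

$$
\frac1q\sum_{k=1}^q\Delta_m\big(x+(2k-1)mu,\ u\big)\le C\Lambda r\,e^{C_1\alpha^2D}\sqrt m\,\big(q^{-\alpha}+m^{-1}\big).
$$

*Proof.* See supplementary A.3.

A smooth distribution admits a stationary walk that nearly follows a straight line for many steps. The average along a line can therefore be replaced by an expectation over inputs.

**Lemma 4.** *There are absolute constants $C_0,c_0>0$ such that the following holds with*

$$
\eta=C_0\exp\Big(-\frac{c_0\lambda^2}{D+\lambda}\Big).
$$

*Let $F$ be a network, let $X$ be $(\epsilon,\tau)$-smooth, and let $U$ be independent of $X$ and uniform on $[-\epsilon,\epsilon]^d$. Then $\mathbb E\Delta_m(X,U)\le\eta\Lambda r/2$ for some integer $m\ge2$.*

*Proof.* See supplementary A.4.

Algorithm 1 converts any perturbation into a vertex without evaluating the network. Its rounding error is the sum of two uniform noise vectors, and Lemma 4 controls each of them.

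> **Algorithm 1: Vertex Rounding**
>
> **Input:** Image $x$, perturbed image $y\in\mathcal B(x)$
>
> 1. Draw $U$ uniformly from $[-\epsilon,\epsilon]^d$.
> 2. Set $R(x,y)=x+\epsilon\operatorname{sign}(y-x+U)$.
>
> **Output:** $R(x,y)\in\mathcal V(x)$

**Theorem 1.** *Let $F:\mathbb R^d\to\mathbb R^K$ be a network of norm $\Lambda$ and depth $D$, and let $X$ be $(\epsilon,\tau)$-smooth. With $\eta$ as in Lemma 4,*

$$
\mathbb E_X\max_{y\in\mathcal B(X)}\big|\mathbb E_UF(R(X,y))-F(y)\big|\le\eta\Lambda\epsilon\sqrt d, \tag{2}
$$

$$
\mathbb E_X\max_{y\in\mathcal B(X)}\mathbb E_U\big|F(R(X,y))-F(y)\big|\le\eta\Lambda\epsilon\sqrt d+2\Lambda\epsilon\sqrt K. \tag{3}
$$

*Proof.* See supplementary A.5.

The maximum is inside the expectation over $X$, so $y$ may be the output of any attack, including an optimal white-box attack.

**Corollary 1.** *Under the assumptions of Theorem 1, let $L$ be 1-Lipschitz. It may depend on the input and its label.*

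1. *We have $\mathbb E\operatorname{gap}(X)\le(\eta+2\sqrt{K/d})\Lambda r$.*
2. *If $L$ is also convex, then $\mathbb E\operatorname{gap}(X)\le\eta\Lambda r$. Consequently, for every $t>0$,*
$$
\Pr\Big[\max_{\mathcal V(X)}L\circ F>0\Big]\ge\Pr\Big[\max_{\mathcal B(X)}L\circ F>t\Lambda r\Big]-\frac\eta t .
$$

*Proof.* Round a maximizer $y$. The best vertex has loss at least $\mathbb E_UL(F(R(X,y)))$, so (3) gives the first claim. For convex $L$, this expectation is at least $L(\mathbb E_UF(R(X,y)))$, and (2) applies. Markov's inequality gives the probability bound. ∎

The convex case includes cross-entropy and the untargeted logit margin, each divided by $\sqrt2$. For the margin, it says that inputs that can be misclassified with enough margin have an adversarial vertex, apart from an exceptional set of probability at most $\eta/t$.

### 3.4. Hierarchical folding

A function of period $\epsilon$ in each pixel takes the same value at $x$ and at every vertex around $x$. We obtain such a function, on a large region, by folding each coordinate $O(\lambda)$ times. A fold spread over $2n$ layers of norm one reduces the slope by a factor of only $e^{-O(1/n)}$. Distributing $D$ layers among the folds therefore retains slope $e^{-O(\lambda^2/D)}$.

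**Theorem 2.** *Let $d,D\ge1$ be integers, let $0<\tau\le1/e$, and let $X\sim N(0,(\epsilon/\tau)^2I_d)$, which is $(\epsilon,\tau)$-smooth. There is a scalar network with ReLU and identity units, no skip connections, norm one and depth at most $D$, such that*

$$
\mathbb E\operatorname{gap}(X)\ge\frac r{12}\exp\Big(-\frac{610\,\lambda^2}{D+\lambda}\Big).
$$

*Proof.* See supplementary A.6.

Corollary 1 and Theorem 2 together prove (1), and hence the following threshold.

**Corollary 2.** *Let $\tau\to0$, and let $D=D(\tau)\ge1$ be an integer. Then $\operatorname{Gap}(D,\tau)\to0$ if and only if $D=o(\log^2(1/\tau))$.*

The case $d=1$ also gives a result about approximation.

**Corollary 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large integers $M$ and all $2\le\Lambda_0\le M^c$. Among networks of any width and of norm at most $\Lambda_0$, the depth needed to approximate $\operatorname{dist}(t,\mathbb Z)$ within $1/10$ on $[0,M]$ is $\Theta(\log^2M/\log\Lambda_0)$. Width two attains this bound.*

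*Proof.* See supplementary A.7.

## 4. Conclusion

For smooth input distributions, the vertex restriction can be justified without linearity, convexity of the network or random weights. Its worst-case expected cost, relative to $\Lambda\epsilon\sqrt d$, vanishes exactly for depths $o(\log^2(1/\tau))$.

The guarantee is additive and asymptotic. The norm $\Lambda$ can greatly exceed the sensitivity of a trained network, and we make no numerical claim about particular models or datasets. The results compare the optimal values of the continuous and discrete problems. They do not bound the number of queries needed to find the best vertex.

---

# Supplementary material

## A. Proofs

For $v\in L^2$, write $v=v_{\rm lo}+v_{\rm hi}$ for its decomposition into frequencies $|\omega|\le1/m$ and $|\omega|>1/m$. Each part has $\|\cdot\|_\alpha$ norm at most $\|v\|_\alpha$. Also $\|v\|_\alpha\le\|v\|_{L^2}$, with equality for $v_{\rm hi}$.

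### A.1. Proof of Lemma 1

It suffices to treat complex scalar functions. Put

$$
[v]_I^2=\iint_{I\times I}\frac{|v(s)-v(t)|^2}{|s-t|^{3/2}}\,ds\,dt,\qquad [v]=[v]_{\mathbb R}.
$$

By Plancherel's theorem, $[v]^2$ is a fixed positive multiple of $\int|\omega|^{1/2}|\hat v|^2$.

**Step 1: a fractional Hardy inequality.** For every bounded interval $I$,

$$
\int_I\frac{|v(s)-v_I|^2}{\operatorname{dist}(s,\partial I)^{1/2}}\,ds\le C[v]_I^2. \tag{4}
$$

This inequality is classical, and we include a proof. By scaling and reflection, it suffices to take $I=(0,1)$ and the weight $s^{-1/2}$.

For $j\ge0$, let $I_j=(0,2^{-j})$, let $\mu_j=v_{I_j}$, and define $a_j\ge0$ by

$$
a_j^2=2^{j/2}\int_{I_j}|v-\mu_j|^2=\frac{2^{3j/2}}2\iint_{I_j\times I_j}|v(s)-v(t)|^2\,ds\,dt .
$$

A pair $(s,t)$ contributes only when $2^{-j}>|s-t|$. Summing a geometric series gives $\sum_ja_j^2\le C[v]_I^2$.

By Cauchy–Schwarz, $|\mu_{j+1}-\mu_j|\le\sqrt2\,2^{j/4}a_j$. Hence

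$$
b_j:=2^{-j/4}|\mu_j-\mu_0|\le\sqrt2\sum_{i<j}2^{-(j-i)/4}a_i .
$$

Young's convolution inequality gives $\sum b_j^2\le C\sum a_j^2$. The integral of $|v-\mu_0|^2s^{-1/2}$ over $I_j\setminus I_{j+1}$ is at most $C(a_j^2+b_j^2)$. Summing over $j$ proves (4).

**Step 2: a uniform bound at exponent $1/4$.** Suppose first that all intervals defining $P$ are bounded. If $s,t$ lie in the same interval, then $Pv(s)-Pv(t)=v(s)-v(t)$. For all other pairs, use $|Pv(s)-Pv(t)|^2\le2|Pv(s)|^2+2|Pv(t)|^2$. For $s\in I$ we have

$$
\int_{\mathbb R\setminus I}|s-t|^{-3/2}dt\le4\operatorname{dist}(s,\partial I)^{-1/2}.
$$

Together with (4), these observations give

$$
[Pv]^2\le[v]^2+C\sum_I[v]_I^2\le C[v]^2. \tag{5}
$$

An unbounded interval can be exhausted by bounded intervals $J$. The $L^2$ norm of $v_J\mathbf 1_J$ is $|J|^{-1/2}|\int_Jv|$. It tends to zero for $v\in L^1\cap L^2$, and by density for every $v\in L^2$. The corresponding projections of $v$ therefore converge to $Pv$ in $L^2$. Fatou's lemma, along an almost everywhere convergent subsequence, extends (5) to all families.

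We have $w^{1/2}\le q^{-1/2}+(m|\omega|)^{1/2}$ everywhere. On the low frequencies, each term on the right is at most $w^{1/2}$. Thus (5) and the $L^2$ contraction property of $P$ give

$$
\|Pv_{\rm lo}\|_{1/4}^2\le q^{-1/2}\|v_{\rm lo}\|_{L^2}^2+C\int(m|\omega|)^{1/2}|\hat v_{\rm lo}|^2\le C\|v\|_{1/4}^2.
$$

Also $\|Pv_{\rm hi}\|_{1/4}\le\|v_{\rm hi}\|_{L^2}\le\|v\|_{1/4}$. Consequently, for an absolute constant $B$,

$$
\|Pv\|_{1/4}\le B\|v\|_{1/4}. \tag{6}
$$

**Step 3: the quadratic estimate.** For $z\in\mathbb C$, let $T^z$ be the Fourier multiplier with symbol $w^z$. Since $1/q\le w\le1$, the map

$$
P(z)=T^zPT^{-z}
$$

is an entire family of bounded operators on $L^2$. Imaginary powers of $T$ are unitary, so $\|P(z)\|$ depends only on $\operatorname{Re}z$. For real $\alpha$ we have $P(\alpha)^*=P(-\alpha)$.

By (6), $\|P(z)\|\le B$ on the lines $\operatorname{Re}z=\pm1/4$. The three-lines theorem gives the same bound between them. Cauchy's estimate then gives $\|P'(z)\|\le8B$ for $|\operatorname{Re}z|\le1/8$. Therefore

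$$
\|P(\alpha)-P(\alpha)^*\|\le16B\alpha\qquad(0\le\alpha\le1/8).
$$

The operator $P(\alpha)$ is idempotent. With respect to its closed range and the orthogonal complement of that range, it has the form

$$
P(\alpha)=\begin{pmatrix}\mathrm{Id}&H\\0&0\end{pmatrix}.
$$

It follows that $\|H\|=\|P(\alpha)-P(\alpha)^*\|$ and

$$
\|P(\alpha)\|^2\le1+\|H\|^2\le1+256B^2\alpha^2 .
$$

Since $\|Pv\|_\alpha=\|P(\alpha)T^\alpha v\|_{L^2}$, the lemma follows. ∎

### A.2. Proof of Lemma 2

Let $z:\mathbb R\to\mathbb R$ be Lipschitz with compactly supported derivative, and define $P$ from the components of $\{z>0\}$. The function $z$ vanishes at both ends of each bounded component, so $z'$ has mean zero there. Hence

$$
(z_+)'=\mathbf 1_{\{z>0\}}z'=Pz'
$$

almost everywhere. Lemma 1 gives $\|(z_+)'\|_\alpha\le e^{C\alpha^2}\|z'\|_\alpha$.

Clipping $z$ to $[a,b]$ produces $b-(b-a-(z-a)_+)_+$, which uses two positive parts. Clipping to an unbounded interval uses at most one. Thus any clipping multiplies $\|z'\|_\alpha$ by at most $e^{2C\alpha^2}$. Choose $C_1\ge1$ so that this factor is at most $1+C_1\alpha^2$ for $\alpha\le1/8$.

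For an admissible $\rho$, let $\pi_s$ be clipping to the closure of $\{\rho'>s\}$, or the zero map if this set is empty. The layer-cake formula gives

$$
\rho(z)-\rho(0)=\int_0^1(\pi_s(z)-\pi_s(0))\,ds .
$$

Taking weak derivatives and applying Minkowski's inequality yields

$$
\|(\rho\circ z)'\|_\alpha\le(1+C_1\alpha^2)\|z'\|_\alpha .
$$

Squared norms add over coordinates, so the same bound holds for an activation layer of any width. Constant matrices commute with the Fourier transform, and biases disappear under differentiation. Layer $\ell$ therefore multiplies the norm of the derivative by at most

$$
\|S_\ell\|+\beta_\ell(1+C_1\alpha^2)\le(\|S_\ell\|+\beta_\ell)\exp\Big(\frac{C_1\alpha^2\beta_\ell}{\|S_\ell\|+\beta_\ell}\Big).
$$

Each intermediate curve is again Lipschitz with compactly supported derivative. Multiplying over the layers completes the proof. ∎

### A.3. Proof of Lemma 3

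Put $N=2mq$, $n_k=(2k-1)m$ and $x_k=x+n_ku$. The intervals $J_k=[n_k-m,n_k+m]$ cover $[0,N]$ and have disjoint interiors. Let $y_k$ attain the maximum defining $\Delta_m(x_k,u)$.

Define a detour $\zeta:\mathbb R\to\mathbb R^d$ as follows. It vanishes outside $[0,N]$ and at the endpoints of every $J_k$. It equals $y_k-x_k$ on $[n_k,n_k+1]$, and it is linear on the two remaining parts of $J_k$. Then $|\zeta'|\le2r/(m-1)\le4r/m$. Set

$$
\gamma(t)=x+\min\{N,t_+\}\,u+\zeta(t),\qquad v=(F\circ\gamma)'.
$$

By construction,

$$
\int_{n_k}^{n_k+1}v=F(y_k+u)-F(y_k),\qquad v_{J_k}=A_m(x_k,u).
$$

Let $Qv=\sum_k\mathbf 1_{J_k}(v-v_{J_k})$. Applying Cauchy–Schwarz on each $[n_k,n_k+1]$ gives

$$
\sum_{k=1}^q\Delta_m(x_k,u)^2\le\|Qv\|_{L^2}^2. \tag{7}
$$

The Poincaré inequality on an interval of length $2m$ gives $\|Qv_{\rm lo}\|_{L^2}\le m\|v_{\rm lo}'\|_{L^2}$. This is at most $\|v\|_\alpha$, because $m|\omega|\le w\le w^\alpha$ on the low frequencies. Also $\|Qv_{\rm hi}\|_{L^2}\le\|v\|_\alpha$. By Lemma 2,

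$$
\|Qv\|_{L^2}\le2\|v\|_\alpha\le2\Lambda e^{C_1\alpha^2D}\|\gamma'\|_\alpha. \tag{8}
$$

It remains to bound $\gamma'=u\mathbf 1_{[0,N]}+\zeta'$. We have

$$
w(\omega)\le\frac{\max\{1,N|\omega|\}}q,\qquad |\hat{\mathbf 1}_{[0,N]}(\omega)|\le\frac{CN}{\max\{1,N|\omega|\}}.
$$

Since $\alpha\le1/8$, it follows that

$$
\|\mathbf 1_{[0,N]}\|_\alpha^2\le CNq^{-2\alpha}\int_{\mathbb R}\max\{1,|s|\}^{2\alpha-2}ds\le CNq^{-2\alpha}.
$$

Moreover, $\|\zeta'\|_\alpha\le\|\zeta'\|_{L^2}\le4r\sqrt N/m$. Thus

$$
\|\gamma'\|_\alpha\le Cr\sqrt N\,(q^{-\alpha}+m^{-1}).
$$

Combine this with (7) and (8), and bound the average of the $\Delta_m(x_k,u)$ by their root mean square. Since $N/q=2m$, the lemma follows. ∎

### A.4. Proof of Lemma 4

Writing $y=x+\xi$ with $|\xi|\le2r$ in the definition of $\Delta_m$ shows that

$$
|\Delta_m(x,u)-\Delta_m(x',u')|\le3\Lambda|x-x'|+2\Lambda|u-u'|. \tag{9}
$$

Adding independent Gaussian noise to $X$ preserves $(\epsilon,\tau)$-smoothness. By (9), its effect on $\mathbb E\Delta_m(X,U)$ vanishes with its variance. We may therefore assume that $X$ has a positive density $p$.

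**A stationary walk.** Update coordinate $i$ of a state $(x,u)$ as follows. With probability

$$
\min\{1,\ p(x+u_ie_i)/p(x)\},
$$

replace $x$ by $x+u_ie_i$. Otherwise, call the step rejected and replace $u_i$ by $-u_i$.

This update is a Metropolis step for the volume-preserving involution

$$
(x,u)\mapsto(x+u_ie_i,\ u-2u_ie_i),
$$

followed by negation of $u_i$. Both operations preserve the law of $(X,U)$. Under this law, the probability of rejection is

$$
\mathbb E_U\int\big(p(x)-p(x+U_ie_i)\big)_+dx\le\sup_{|s|\le\epsilon}\operatorname{TV}(X,X+se_i).
$$

A *sweep* updates coordinates $1,\dots,d$ in order. Start at $(X,U)$, and let $(X^{(n)},U^{(n)})$ be the state after $n$ sweeps. This state has the same law as $(X,U)$.

The expected number of coordinates that have had a rejection is at most $n\tau d$. On every other coordinate, $X^{(n)}$ agrees with $X+nU$ and $U^{(n)}$ agrees with $U$. On a coordinate with a rejection, the two discrepancies are at most $2n\epsilon$ and $2\epsilon$. By Jensen's inequality,

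$$
\mathbb E|X^{(n)}-X-nU|\le2nr\sqrt{n\tau},\qquad \mathbb E|U^{(n)}-U|\le2r\sqrt{n\tau}.
$$

Stationarity and (9) now give, for $n\ge1$,

$$
\mathbb E\Delta_m(X,U)\le\mathbb E\Delta_m(X+nU,U)+10\Lambda r\,n^{3/2}\sqrt\tau .
$$

Average over $n=(2k-1)m$ for $k=1,\dots,q$, and apply Lemma 3:

$$
\frac{\mathbb E\Delta_m(X,U)}{\Lambda r}\le Ce^{C_1\alpha^2D}\sqrt m\,(q^{-\alpha}+m^{-1})+10(2mq)^{3/2}\sqrt\tau. \tag{10}
$$

**Choice of parameters.** Take

$$
\alpha=\frac{\lambda}{32C_1(D+\lambda)},\qquad q=\lceil e^{\lambda/8}\rceil,\qquad m=\lceil q^\alpha\rceil .
$$

Then $0<\alpha\le1/32$, $m,q\ge2$, and $q^\alpha\le m\le2q^\alpha$. We obtain

$$
\sqrt m\,(q^{-\alpha}+m^{-1})\le Ce^{-\alpha\lambda/16},\qquad C_1\alpha^2D\le\frac{\alpha\lambda}{32},\qquad 2mq\le Ce^{\lambda/6}.
$$

The right side of (10) is therefore at most $C(e^{-\alpha\lambda/32}+e^{-\lambda/4})\le Ce^{-\alpha\lambda/32}$. This proves the lemma with $c_0=1/(1024C_1)$. ∎

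### A.5. Proof of Theorem 1

Take $m$ from Lemma 4. Fix $x$ and $y\in\mathcal B(x)$, and write

$$
R=R(x,y),\qquad U'=R-y-U.
$$

Since $|y_i-x_i+U_i|\le2\epsilon$, each $U_i'$ lies in $[-\epsilon,\epsilon]$. Almost surely,

$$
U_i'\equiv\epsilon-(y_i-x_i)-U_i\pmod{2\epsilon}.
$$

Thus $U_i'$ is uniform on $[-\epsilon,\epsilon]$. It depends only on $U_i$, so $U'$ is uniform on the cube. We will not need independence of $U$ and $U'$.

Both $y$ and $y+U$ lie within distance $2r$ of $x$. Apply the definition of $\Delta_m$ to the steps $y\to y+U$ and $y+U\to y+U+U'=R$. This gives

$$
\big|F(R)-F(y)-A_m(x,U)-A_m(x,U')\big|\le\Delta_m(x,U)+\Delta_m(x,U'). \tag{11}
$$

The function $A_m(x,\cdot)$ is odd, so both $A_m$ terms have mean zero. Hence

$$
|\mathbb E_UF(R)-F(y)|\le2\,\mathbb E_U\Delta_m(x,U).
$$

The right side does not depend on $y$. Maximizing over $y$ and applying Lemma 4 proves (2).

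The map $A_m(x,\cdot):\mathbb R^d\to\mathbb R^K$ is $\Lambda$-Lipschitz, so its Jacobian has squared Frobenius norm at most $K\Lambda^2$ almost everywhere. The Poincaré inequality on the cube states that $\operatorname{Var}g(U)\le(2\epsilon/\pi)^2\,\mathbb E|\nabla g(U)|^2$. Applying it to each output coordinate gives

$$
\mathbb E_U|A_m(x,U)|\le\Lambda\epsilon\sqrt K .
$$

The same bound holds for $U'$. Substituting into (11) and applying Lemma 4 proves (3). ∎

### A.6. Proof of Theorem 2

Put $\sigma=\epsilon/\tau$. Shifting a Gaussian of standard deviation $\sigma$ by $s$ changes its law by at most $|s|/(\sigma\sqrt{2\pi})$ in total variation. This verifies smoothness.

**One fold.** Euclidean projection onto a half-plane through the origin consists of an orthogonal change of coordinates, one identity unit and one ReLU, and the inverse change of coordinates. It is therefore a layer of norm one.

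Fix an integer $n\ge2$, put $\theta=\pi/(2n)$, and embed $t\in\mathbb R$ as $(t,0)$. Apply the following $2n$ layers.

1. For $i=1,\dots,n$, project onto the half-plane of polar angles $[-i\theta,\pi-i\theta]$. The positive ray stays fixed. At each step, the image of the negative ray turns by $\theta$ and shrinks by $\cos\theta$. It ends at angle $\pi/2$.
2. For $i=1,\dots,n$, project onto the half-plane of angles $[i\theta,\pi+i\theta]$. The ray at angle $\pi/2$ stays fixed. The positive ray turns to meet it, shrinking by $\cos\theta$ at each step.

The second coordinate of the result is $\kappa|t|$, where

$$
\kappa=\cos^n\theta\ge e^{-n\theta^2}\ge e^{-3/n}.
$$

Here we used $\cos\theta\ge e^{-\theta^2}$ for $0\le\theta\le\pi/4$.

**Repeated folds.** Fix $k\ge1$ and put $a=2^{k-2}\epsilon$. Define

$$
g_1(t)=|t|,\qquad g_{j+1}(t)=|g_j(t)-a2^{-j}|.
$$

By induction, on $[-a,a]$ the function $g_j$ is the distance to a translate of $a2^{2-j}\mathbb Z$. In particular, on this interval $g_k$ agrees with

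$$
\psi(t)=\operatorname{dist}(t,t_0+\epsilon\mathbb Z)
$$

for some $t_0$. Composing $k$ folds, and subtracting $\kappa^ja2^{-j}$ after fold $j<k$, computes $\kappa^kg_k$ with width two, norm one and depth $2nk$. Running $d$ copies in parallel shows that

$$
F(x)=\frac{\kappa^k}{\sqrt d}\sum_{i=1}^dg_k(x_i)
$$

also has norm one and depth $2nk$.

**The case $D\ge28\lambda$.** Take $k=\lceil2\lambda/\ln2\rceil+3\le7\lambda$ and $n=\lfloor D/(2k)\rfloor$. Then $n\ge2$ and $n\ge D/(4k)$, so

$$
\kappa^k\ge e^{-12k^2/D}\ge e^{-588\lambda^2/D}\ge e^{-610\lambda^2/(D+\lambda)}.
$$

We have $a-\epsilon\ge\sigma/\tau$. By Chebyshev's inequality, $|X_i|\le a-\epsilon$ with probability at least $1-\tau^2$. On this event, the maximum of $g_k$ on $[X_i-\epsilon,X_i+\epsilon]$ is $\epsilon/2$, while both endpoint values equal $\psi(X_i)$.

We have $\psi(t)+\psi(t+\epsilon/2)=\epsilon/2$ and $\operatorname{TV}(X_i,X_i+\epsilon/2)\le\tau/5$. These imply $\mathbb E\psi(X_i)\le\epsilon/4+\epsilon\tau/20$. The expected difference between the interval maximum and the endpoint maximum of $g_k$ is therefore at least

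$$
\frac\epsilon4-\frac{\epsilon\tau}{20}-\frac{\epsilon\tau^2}2\ge\frac\epsilon8 .
$$

Both maximizations of $F$ separate over coordinates. Thus $\mathbb E\operatorname{gap}(X)\ge\kappa^kr/8$, as required.

**The case $D<28\lambda$.** Use

$$
F(x)=-\frac1{2\sqrt d}\sum_i\big((x_i)_++(-x_i)_+\big).
$$

Its weight matrices have norms $\sqrt2$ and $1/\sqrt2$, so it has norm and depth one. Every coordinate with $|X_i|\le\epsilon/2$ contributes at least $\epsilon/(4\sqrt d)$ to the gap, and this event has probability at least $\tau/3$. Hence

$$
\mathbb E\operatorname{gap}(X)\ge\frac r{12}e^{-\lambda}\ge\frac r{12}\exp\Big(-\frac{29\lambda^2}{D+\lambda}\Big).
$$

This completes the proof. ∎

### A.7. Proof of Corollary 3

For the lower bound, take $d=\epsilon=1$ and let $X$ be uniform on $[1,M-1]$. This input is smooth with $\tau=1/(M-2)$. Since $\mathbb E\operatorname{dist}(X,\mathbb Z)=1/4$, every approximating network satisfies

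$$
\mathbb E\operatorname{gap}(X)\ge\Big(\frac12-\frac1{10}\Big)-\Big(\frac14+\frac1{10}\Big)=\frac1{20}.
$$

Corollary 1 gives $\eta\Lambda_0\ge1/20$. As $\Lambda_0\ge2$, this implies $D+\lambda\ge c'\lambda^2/\ln\Lambda_0$ for an absolute constant $c'>0$. If the exponent $c$ in the statement is small enough, then $\ln\Lambda_0\le c'\lambda/2$. Therefore

$$
D\ge\frac{c'\lambda^2}{2\ln\Lambda_0},\qquad\lambda=\ln(M-2).
$$

For the upper bound, use the folds of A.6 with

$$
\epsilon=1,\qquad k=\lceil\log_2M\rceil+3,\qquad n=\max\{2,\lceil3k/\ln\Lambda_0\rceil\}.
$$

Then $a\ge2M$. Shift the input by at most one to align the wave with $\mathbb Z$, and multiply the output by $\kappa^{-k}\le\Lambda_0$. The resulting network equals $\operatorname{dist}(t,\mathbb Z)$ on $[0,M]$. It has width two, norm at most $\Lambda_0$, and depth $2nk=O(\log^2M/\log\Lambda_0)$. ∎
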